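\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\rp}{\operatorname{ramp}}

\begin{document}

\title{\textbf{\Large The Price of Minimizing Both Expected Run-Lengths\\ in Sequential Hypothesis Testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
The linear program of Fau\ss{} and Zoubir yields a sequential test of minimum expected run-length under either of two simple hypotheses. It is determined here how close a single, possibly randomized, test can come to both minima if its error probabilities may exceed the targets $\gamma_0,\gamma_1$ by a factor $\kappa$. The worst case is taken over all pairs of processes with mutually absolutely continuous finite-dimensional laws. For fixed $\kappa$ and vanishing targets, the unavoidable run-length ratio is infinite for $\kappa=1$, of order $(\gamma_0\gamma_1)^{-1/2}$ for $1<\kappa<3/2$, of order $\min\{\gamma_0,\gamma_1\}^{-1/2}$ for $3/2\le\kappa<2$, and equal to one for $\kappa\ge2$. All leading constants are found exactly. The lower bounds use finite observable Markov chains with Gaussian observations, chosen depending on the targets. For $1<\kappa<2$, one fixed stationary ergodic chain with countably many states attains the same exponents along a sequence of equal targets.
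}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Most optimality results for sequential tests with dependent observations are of one of two kinds. Both descend from the theorem of \citet{WW}: for i.i.d.\ observations, the sequential probability ratio test (SPRT) minimizes the expected run-length under \emph{both} hypotheses among all tests whose error probabilities do not exceed its own. It has long been known that this does not carry over to Markov chains \citep{SS}, so part of the statement has to be given up.

Results of the first kind keep both hypotheses and give up exactness. \citet{Lai} showed that the SPRT minimizes both run-lengths to first order, as the error probabilities vanish, if the log-likelihood ratio obeys a law of large numbers with a sufficient rate. \citet{Tar} weakens the rate condition to complete convergence, \citet{Fuh} treats hidden Markov models, and \citet{Sethi} give related results for composite hypotheses on Markov chains. Each of these requires some stability of the process. The theorem of \citet{Irle} holds for arbitrary processes, but it assumes that there is no overshoot and concerns convex functions of the terminal likelihood ratio instead of the run-length.

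Results of the second kind keep exactness and minimize a single expected run-length. \citet{Nov} characterized the optimal tests. \citet{FZ} showed that, under Markov assumptions, they solve a linear program, and \citet{FZP} treated several hypotheses and uncertain distributions. Solving the linear program once for each hypothesis produces two tests. For a Gaussian AR(1) model, \citet[Section 5.3]{FZ} observe numerically that these tests differ, and take this as a sign that no stopping rule minimizes both run-lengths. This raises the question of how much of the two guarantees one test can deliver. To the author's knowledge, no sharp answer has been given for general dependent observations.

This paper gives the answer in the worst case. Suppose that the single test may exceed the target error probabilities $\gamma=(\gamma_0,\gamma_1)$ by a factor $\kappa$. Let $W(\gamma,\kappa)$ be the smallest factor within which it can always match both minimal run-lengths. It is shown that, for fixed $\kappa$ and $\gamma_0,\gamma_1\to0$,
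\begin{equation}\label{eq:main}
W(\gamma,\kappa)\sim
\begin{cases}
\dfrac{1}{8(\kappa-1)\sqrt{\gamma_0\gamma_1}}, & 1<\kappa\le 5/4,\\[2.2ex]
\dfrac{3-2\kappa}{\sqrt{\gamma_0\gamma_1}}, & 5/4\le\kappa<3/2,\\[2.2ex]
\dfrac{c(\kappa)}{\sqrt{\min\{\gamma_0,\gamma_1\}}}, & 3/2\le\kappa<2,\\[2.2ex]
1, & \kappa\ge2,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:c}
c(\kappa)=\sup_{y>1}\frac{(2-\kappa)y-(\kappa-1)}{y\sqrt{y-1}}.
\end{equation}
On $[3/2,2)$ this function is positive and decreasing, with $c(3/2)=1/4$. The last line of \eqref{eq:main} is elementary. The other three, and in particular the change of order at $\kappa=3/2$, are the main contribution.

The problem is stated in Section~\ref{sec:problem}. Section~\ref{sec:upper} shows how to merge two optimal tests without any Markov or ergodicity assumption. Matching lower bounds are derived in Section~\ref{sec:lower}, within the class of models covered by the linear program. Section~\ref{sec:examples} evaluates the bounds numerically. It also presents a stationary ergodic model in which no family of tests is asymptotically optimal under both hypotheses.

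Regarding notation, $\gamma_{\min}=\min\{\gamma_0,\gamma_1\}$, and $\gamma\to0$ means that both entries tend to zero, at arbitrary relative rates. The symbol $\sim$ means that the ratio of the two sides tends to one. Pairs are compared entry by entry, and the index $i$ ranges over $\{0,1\}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sequential Tests with Two Objectives}\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Assumptions}

A \emph{model} is a pair of hypotheses $\mathcal H_i:P=P_i$ on the law of a sequence $(X_n)_{n\ge1}$ such that, for every $n$, the two laws of $(X_1,\dots,X_n)$ are mutually absolutely continuous. Their likelihood ratio $\mathrm dP_1/\mathrm dP_0$ is denoted $z_n$. The upper bounds hold for all models.

A model is called \emph{regular} if $X_n=(\Theta_n,Y_n)$, where
\begin{enumerate}
\item $(\Theta_n)$ is a time-homogeneous Markov chain on a finite set, with a known initial state $\theta_0$ and a strictly positive transition matrix under each hypothesis;
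\item $(Y_n)$ is an i.i.d.\ Gaussian sequence, independent of $(\Theta_n)$, with unit variance and different means under the two hypotheses.
\end{enumerate}
Regular models have densities, a finite Markov state and continuously distributed likelihood ratios. They therefore fall under the assumptions of \citet{FZ}, and they resemble the observable Markov chain in Section 5.2 of that paper.

Randomization is permitted throughout. The $\sigma$-algebra $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and an unlimited supply of independent uniform variables, which are independent of the observations under both hypotheses.

\subsection{Problem Formulation}

A \emph{test} $\delta=(\tau,\phi)$ consists of a stopping time $\tau\in\{1,2,\dots,\infty\}$ and an $\mathcal F_\tau$-measurable decision $\phi\in\{0,1\}$. Its error probabilities are $\alpha_i=P_i[\tau<\infty,\ \phi=1-i]$. It has \emph{level} $\gamma$ if $(\alpha_0,\alpha_1)\le\gamma$. For $\gamma\in(0,1)^2$, let
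\[
N_i(\gamma)=\inf\{E_i[\tau]:\delta\text{ has level }\gamma\}\ge1 .
\]
This is the design problem of \citet{FZ}, with the run-length measured under $P_i$. If $N_0(\gamma)$ and $N_1(\gamma)$ are finite, define for $\kappa\ge1$
\[
R(\gamma,\kappa)=\inf\Big\{\max_i\frac{E_i[\tau]}{N_i(\gamma)}:\delta\text{ has level }\kappa\gamma\Big\}.
\]
The supremum of $R(\gamma,\kappa)$ over all such models is $W(\gamma,\kappa)$. The supremum over the regular ones is $W_{\rm reg}(\gamma,\kappa)$.

In the proofs of the upper bounds, $\delta_i=(\tau_i,\phi_i)$ denotes a test of level $\gamma$ with $n_i=E_i[\tau_i]<\infty$. It suffices to bound $E_i[\tau]/n_i$, since $n_i$ can be taken arbitrarily close to $N_i(\gamma)$.

\begin{lemma}\label{lm:basic}
$R(\gamma,\kappa)$ is nonincreasing and convex in $\kappa$. For $\kappa\ge2$, $W_{\rm reg}(\gamma,\kappa)=W(\gamma,\kappa)=1$.
\end{lemma}
\begin{proof}
Monotonicity is clear. Choosing between two tests at random averages their error probabilities and expected run-lengths, which gives convexity. The test that stops at $\min\{\tau_0,\tau_1\}$ and copies the decision made at that time, preferring $\phi_0$ in a tie, has level $2\gamma$ and satisfies $E_i[\tau]\le n_i$. Hence $W(\gamma,2)\le1$. In a regular model with a large enough difference in means, $N_i(\gamma)=1$, so that $W_{\rm reg}\ge1$.
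\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Merging Two Optimal Tests}\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The difficulty for $\kappa<2$ is that nothing is known about the run-length of $\delta_i$ under $P_{1-i}$. The first remedy is a random deadline. It relies on the uniformly randomized Markov inequality; see \citet{RM}. Truncating one optimal solution to protect a second objective is also familiar from bicriteria scheduling \citep{SW}.

\begin{theorem}\label{th:deadline}
For all $\gamma\in(0,1)^2$ and $\kappa>1$,
\[
W(\gamma,\kappa)\le1+\frac1{8(\kappa-1)\sqrt{\gamma_0\gamma_1}}.
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=\kappa-1$, let $p_0,p_1>0$ sum to one, and set $\ell_i=p_in_i/(\varepsilon\gamma_i)$. Draw $U$ uniformly from $(0,1)$. With probability $p_i$, run $\delta_i$. If it has not stopped by time $\lceil\ell_iU\rceil$, stop and decide for $\mathcal H_{1-i}$.

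Since $P_i[\tau_i>\ell_iU]\le n_i/\ell_i$, this test satisfies $\alpha_i\le\gamma_i+p_in_i/\ell_i=\kappa\gamma_i$. Moreover, $E_i[\tau]\le p_in_i+p_{1-i}(1+\ell_{1-i}/2)$. As $n_i\ge1$,
\[
\frac{E_i[\tau]}{n_i}\le1+\Delta_i,\qquad \Delta_i=\frac{p_{1-i}^2\,n_{1-i}}{2\varepsilon\gamma_{1-i}\,n_i}.
\]
By continuity, $p_0$ can be chosen so that $\Delta_0=\Delta_1$. The common value is $\sqrt{\Delta_0\Delta_1}=p_0p_1/(2\varepsilon\sqrt{\gamma_0\gamma_1})$, and $p_0p_1\le1/4$.
\end{proof}

From $\kappa=3/2$ on, it pays to run both tests in parallel.

\begin{theorem}\label{th:parallel}
For all $\gamma\in(0,1)^2$ and $3/2\le\kappa<2$,
\[
W(\gamma,\kappa)\le7+\frac{c(\kappa)}{\sqrt{\gamma_{\min}}}.
\]
\end{theorem}

The proof is in Appendix~\ref{apd:parallel}. Its idea is that when $\delta_i$ stops first and rejects $\mathcal H_i$, the other test is asked for a second opinion. The wait is abandoned as soon as the likelihood ratio no longer speaks sufficiently against $\mathcal H_i$. A change of measure then bounds the waiting time under $P_i$ in terms of $n_{1-i}$.

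\begin{corollary}\label{cl:interp}
For all $\gamma\in(0,1)^2$ and $5/4\le\kappa\le3/2$,
\[
W(\gamma,\kappa)\le\frac{3-2\kappa}{\sqrt{\gamma_0\gamma_1}}+\frac1{4\sqrt{\gamma_{\min}}}+7 .
\]
\end{corollary}
\begin{proof}
With $s=6-4\kappa$, Lemma~\ref{lm:basic} gives $W(\gamma,\kappa)\le sW(\gamma,5/4)+(1-s)W(\gamma,3/2)$. Apply Theorems~\ref{th:deadline} and~\ref{th:parallel}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Worst-Case Run-Length Ratio}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In the least favorable models, the first observation selects one of a few branches. The process stays on this branch for some time and then reveals the true hypothesis. A test only has to choose how long to wait on each branch and what to decide if it gives up.

A \emph{waiting system} for $\gamma$ is a finite set of branches $k$, each with two nonincreasing functions $f_{0,k},f_{1,k}:[0,\infty)\to[0,\infty)$ of bounded support, such that $\sum_kf_{i,k}(0)\le1/\gamma_i$. Here $\gamma_if_{i,k}(u)$ stands for the probability under $\mathcal H_i$ of still being on branch $k$ at time $u$. A \emph{plan} assigns to every branch a time $u_k\ge0$ and a decision $j_k\in\{0,1\}$, possibly at random. Its normalized errors and costs are
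\[
e_i=E\sum_kf_{i,k}(u_k)\boldsymbol 1_{\{j_k\ne i\}},\qquad
v_i=E\sum_k\int_0^{u_k}f_{i,k}(x)\dint x .
\]
For positive weights $\lambda=(\lambda_0,\lambda_1)$ and $w=(w_0,w_1)$, let
\[
S_k=\inf_{u\ge0}\Big\{\min_i\lambda_if_{i,k}(u)+\int_0^u\big(w_0f_{0,k}+w_1f_{1,k}\big)\dint x\Big\},\qquad S=\sum_kS_k .
\]
By definition, every plan satisfies
\begin{equation}\label{eq:dual}
\lambda_0e_0+\lambda_1e_1+w_0v_0+w_1v_1\ge S .
\end{equation}
This is the Lagrangian bound used by \citet{FZ}, with one multiplier for each run-length. The next lemma transfers it to regular models.

\begin{lemma}\label{lm:transfer}
Suppose that a waiting system for $\gamma$ admits, for each $i$, a plan with $e_0,e_1\le1$ and $v_i\le m_i$, where $m_i>0$. Then, for all $\kappa\ge1$ and all positive weights,
\[
W_{\rm reg}(\gamma,\kappa)\ge\frac{S-\kappa(\lambda_0+\lambda_1)}{w_0m_0+w_1m_1}.
\]
\end{lemma}

Lemma~\ref{lm:transfer} is proved in Appendix~\ref{apd:transfer}. It is now applied to two systems. Write
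\[
\bx_L(u)=\boldsymbol 1_{\{u<L\}},\qquad \rp_L(u)=\max\{1-u/L,0\},\qquad Q_i=\frac1{\gamma_i}-2 .
\]
To \emph{wait out} a branch means to choose $u_k$ so large that both of its functions vanish.

\begin{lemma}\label{lm:first}
For $\gamma_0,\gamma_1\le1/3$, $\kappa\ge1$ and $0<t\le1$,
\[
W_{\rm reg}(\gamma,\kappa)\ge\frac{2+t-2\kappa}{t^2}\sqrt{Q_0Q_1}.
\]
\end{lemma}
\begin{proof}
Let $L_i=\sqrt{Q_i}$, $\lambda=(1,1)$, $w_0=t/(Q_0L_1)$ and $w_1=t/(Q_1L_0)$. Consider the system
\[
\begin{array}{c|ccc}
k&1&2&3\\\hline
f_{0,k}&t\rp_{L_0}&Q_0\bx_{L_1}&(2-t)\bx_{1/w_0}\\
f_{1,k}&Q_1\bx_{L_0}&t\rp_{L_1}&(2-t)\bx_{1/w_0}
\end{array}
\]
At $u=0$, row $i$ sums to $1/\gamma_i$.

The plan for $i=0$ waits out branch 1 and stops at once on the others. It decides $0$ on branch 2. On branch 3 it decides $1$ with probability $1/(2-t)$. Then $e_0=1$, $e_1=t+(1-t)=1$ and $v_0=m_0:=tL_0/2$. The mirrored plan gives $m_1=tL_1/2$. Thus $w_0m_0+w_1m_1=t^2/\sqrt{Q_0Q_1}$.

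On branch 1, since $Q_1\ge1\ge t$, the expression defining $S_1$ is at least $t(1-u/L_0)+w_1Q_1u=t$ for $u\le L_0$, and it is constant afterwards. So $S_1\ge t$, and likewise $S_2\ge t$. On branch 3, stopping before the end and waiting it out both cost at least $2-t$. Hence $S\ge2+t$, and Lemma~\ref{lm:transfer} gives the claim.
\end{proof}

\begin{lemma}\label{lm:second}
For $y>1$, $\gamma_0\le1/3$, $\gamma_1\le1/(2y+1)$ and $\kappa\ge1$,
\[
W_{\rm reg}(\gamma,\kappa)\ge\frac{(2-\kappa)y-(\kappa-1)}{y}\sqrt{\frac{1/\gamma_1-y-1}{y-1+2/(yQ_0)}}\,.
\]
The same holds with the two hypotheses interchanged.
\end{lemma}
\begin{proof}
Set
\[
Q=\frac1{\gamma_1}-y-1\ge y,\qquad L'=\frac1{yQ_0},\qquad m_1=\frac{y-1}2+L',\qquad L=\sqrt{\frac{2m_1}Q},
\]
and consider the system
\[
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
f_{0,k}&\rp_L&(1-1/y)\bx_1&(1/y)\bx_1&Q_0\bx_{L'}\\
f_{1,k}&Q\bx_L&(y-1)\rp_1&\bx_1&\bx_{L'}
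\end{array}
\]
Again row $i$ sums to $1/\gamma_i$ at $u=0$.

The plan for $i=0$ waits out branch 1. It decides $1$ at once on branches 2 and 3, and $0$ at once on branch 4. The plan for $i=1$ waits out branches 2 and 4. It decides $1$ at once on branch 1, and $0$ at once on branch 3. Both plans have $e_0=e_1=1$. The first has $v_0=m_0:=L/2$ and the second has $v_1=m_1$.

Choose $\lambda=(y,1)$, $w_0=y$ and $w_1=y/(QL)$, so that $w_0m_0+w_1m_1=yL$. On branch 1, stopping at $u\le L$ costs at least $y(1-u/L)+w_1Qu=y$. On branch 2, stopping at $u\le1$ costs at least $(y-1)(1-u)+w_0(1-1/y)u=y-1$. On branches 3 and 4, stopping before the end costs at least $1$. So does waiting them out, because $w_0/y=w_0Q_0L'=1$. Hence $S\ge2y+1$, and Lemma~\ref{lm:transfer} yields the bound $(2y+1-\kappa(y+1))/(yL)$, which is the claim.
\end{proof}

The two sets of bounds match, which gives the main theorem.

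\begin{theorem}\label{th:main}
For every fixed $\kappa>1$, relation \eqref{eq:main} holds as $\gamma\to0$, both for $W$ and for $W_{\rm reg}$. For $\kappa=1$ and all $\gamma_0,\gamma_1\le1/3$, $W_{\rm reg}(\gamma,1)=W(\gamma,1)=\infty$.
\end{theorem}
\begin{proof}
Recall that $W_{\rm reg}\le W$. For $\kappa=1$, let $t\to0$ in Lemma~\ref{lm:first}.

For $1<\kappa\le5/4$, take $t=4(\kappa-1)$ in Lemma~\ref{lm:first}. Together with Theorem~\ref{th:deadline}, this gives
\begin{equation}\label{eq:sandwich}
\frac{\sqrt{(1-2\gamma_0)(1-2\gamma_1)}}{8(\kappa-1)\sqrt{\gamma_0\gamma_1}}
\le W_{\rm reg}(\gamma,\kappa)\le W(\gamma,\kappa)
\le1+\frac1{8(\kappa-1)\sqrt{\gamma_0\gamma_1}}
\end{equation}
for all $\gamma_0,\gamma_1\le1/3$.

For $5/4\le\kappa<3/2$, take $t=1$ and use Corollary~\ref{cl:interp}, noting that $\gamma_{\min}^{-1/2}=o((\gamma_0\gamma_1)^{-1/2})$.

For $3/2\le\kappa<2$, label the hypotheses so that $\gamma_1=\gamma_{\min}$. Lemma~\ref{lm:second} shows that, for every fixed $y>1$,
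\[
\liminf_{\gamma\to0}\sqrt{\gamma_{\min}}\,W_{\rm reg}(\gamma,\kappa)\ge\frac{(2-\kappa)y-(\kappa-1)}{y\sqrt{y-1}} .
\]
The supremum over $y$ is $c(\kappa)$, which matches Theorem~\ref{th:parallel}. The case $\kappa\ge2$ is Lemma~\ref{lm:basic}.
\end{proof}

\subsection{Discussion}

Theorem~\ref{th:main} limits every improvement of the linear programming design that aims at both hypotheses. The lower bounds apply to all tests, including randomized ones with unlimited memory. They are therefore not avoided by a larger test statistic or by minimizing a weighted sum of the run-lengths. If the error targets must be kept, no finite approximation factor holds for all regular models.

The two critical values have a simple interpretation. In Lemma~\ref{lm:first} with $t=1$, there are three costly branches, and giving up on any of them uses one unit of error. Each optimal test needs to avoid two of them. A test that is fast under both hypotheses must avoid all three, with a total budget of $2\kappa$ units. This explains the value $3/2$. In Lemma~\ref{lm:second} with large $y$, two costly branches compete for the budget of the first kind alone, which explains the value $2$. At $\kappa=5/4$ only the formula for the constant changes: the line $3-2\kappa$ is tangent there to the curve $1/(8(\kappa-1))$.

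The theorem is a worst-case statement. It does not determine the ratio for a particular process, such as the AR(1) model of \citet{FZ}. The regular models in the proof depend on $\gamma$ and $\kappa$, and neither their number of states nor their mixing time is bounded. The tests that achieve the upper bounds use randomization.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples and Numerical Results}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Fixed Error Probabilities}

The bounds behind Theorem~\ref{th:main} are non-asymptotic. Table~\ref{tb:bounds} evaluates them for equal targets. For example, relaxing both error probabilities from $1\%$ to $1.1\%$ can still leave every test more than 122 times slower than the optimum under one of the hypotheses. The ratio $R$ never exceeds 126 in this case.

\begin{table}[ht]
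\centering
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{$\gamma_0=\gamma_1=10^{-2}$}&\multicolumn{2}{c}{$\gamma_0=\gamma_1=10^{-4}$}\\
$\kappa$&lower&upper&lower&upper\\\hline
1.10&122.5&126&12497.5&12501\\
1.25&49&51&4999&5001\\
1.40&19.6&26.1&1999.6&2019.6\\
1.50&2.4&9.5&24.9&32\\
2.00&1&1&1&1
\end{tabular}
\caption{Bounds on $W(\gamma,\kappa)$. The first two rows use \eqref{eq:sandwich}. The third uses Lemma~\ref{lm:first} with $t=1$ and convexity between the adjacent rows. The fourth uses Lemma~\ref{lm:second} with $y=2$ and Theorem~\ref{th:parallel}.}
\label{tb:bounds}
\end{table}

\subsection{A Stationary Ergodic Markov Chain}

The loss need not disappear when the model is held fixed and the targets tend to zero.

\begin{theorem}\label{th:ergodic}
There is a model $X_n=(\Theta_n,Y_n)$ with the following properties.
\begin{enumerate}
\item Under each hypothesis, $(\Theta_n)_{n\ge1}$ is a stationary, reversible, irreducible and aperiodic Markov chain on a countable set. Given the chain, the $Y_n$ are independent unit-variance Gaussian variables whose means depend on $\Theta_n$ and on the hypothesis.
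\item The sequence $n^{-1}\log z_n$ converges almost surely to a finite negative constant under $P_0$ and to a finite positive constant under $P_1$.
\item $N_0(\gamma)$ and $N_1(\gamma)$ are finite for all $\gamma$, and
\[
\limsup_{g\to0}\frac{\log R((g,g),\kappa)}{\log(1/g)}=
\begin{cases}1,&1<\kappa<3/2,\\ 1/2,&3/2\le\kappa<2.\end{cases}
\]
\end{enumerate}
\end{theorem}

The construction is given in Appendix~\ref{apd:ergodic}. It uses states with very long holding times, a standard source of counterexamples for ergodic processes.

It is known that property 2 alone does not make the SPRT asymptotically optimal; see \citet[Section 4.2]{Tar}. Theorem~\ref{th:ergodic} shows that switching to a different test does not help. In this model, no family of tests of level $(g,g)$ stays within a constant factor of both minimal run-lengths as $g\to0$. This remains true if the level is relaxed by any fixed factor below two.

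\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:parallel}}\label{apd:parallel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

It is convenient to rescale. Let $\mu_i=P_i/\gamma_i$ and $\Lambda_n=(\gamma_0/\gamma_1)z_n$, and write $e_i=\alpha_i/\gamma_i$ for the normalized errors of a test. Wald's likelihood ratio identity reads
\[
\mu_1(F)=\int_F\Lambda_\sigma\dint\mu_0
\]
for every stopping time $\sigma$ and every $F\in\mathcal F_\sigma$ with $F\subset\{\sigma<\infty\}$. Let $D_i^j=\{\tau_i<\infty,\ \phi_i=j\}$ be the event that $\delta_i$ decides $j$. Then
\[
\mu_0(D_i^1)\le1,\qquad\mu_1(D_i^0)\le1 .
\]
Put $m_i=\int\tau_i\dint\mu_i=n_i/\gamma_i$. The theorem is symmetric in the hypotheses, so assume $m_0\le m_1$. Define
\[
r=2+\frac{c(\kappa)}{\sqrt{\gamma_{\min}}},\qquad a=\frac{rm_0}{m_1},\qquad b=\frac{r\gamma_1m_1}{m_0},
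\]
so that $\sqrt{ab}=r\sqrt{\gamma_1}\ge c(\kappa)$. Let $\mathcal T$ be the class of tests with $\int\tau\dint\mu_i\le(r+5)m_i$ for both $i$.

The main step is to show that for every $\zeta>0$ some test in $\mathcal T$ satisfies
\begin{equation}\label{eq:claim}
\zeta e_0+e_1\le\kappa(1+\zeta).
\end{equation}

\paragraph{The case $\zeta\ge1+2/a$.}
Stop at the first $n$ at which
\[
\text{(i) }\tau_1=n,\quad\text{or (ii) }\tau_0=n,\ \phi_0=0,\quad\text{or (iii) }\tau_0\le n,\ \phi_0=1,\ \Lambda_n\le1/a .
\]
Decide $\phi_1$ in case (i) and $0$ otherwise. Then $e_0\le1$ and
\[
e_1\le\mu_1(D_1^0)+\mu_1(D_0^0)+\frac{\mu_0(D_0^1)}a\le2+\frac{\zeta-1}2 .
\]
Hence $\zeta e_0+e_1\le\frac32(1+\zeta)$. Further, $\tau\le\tau_1$, and $\tau_0\le n<\tau$ implies $n<\tau_1$ and $\Lambda_n>1/a$. Therefore
\begin{equation}\label{eq:time0}
\int\tau\dint\mu_0\le m_0+\sum_{n\ge1}\int_{\{n<\tau_1\}}a\Lambda_n\dint\mu_0\le m_0+am_1=(r+1)m_0 ,
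\end{equation}
and the test belongs to $\mathcal T$.

\paragraph{The case $\zeta<1+2/a$: definition of the test.}
Set
\[
t=1-\mu_0(D_0^1\cap D_1^1)\in[0,1],\qquad q=\min\{1,a\zeta\},\qquad p=\min\{1,bt\},\qquad h=\frac{2\zeta}q .
\]
Draw two variables $V$ and $K$, independently of each other, of the observations and of $\delta_0,\delta_1$. With probability $q$, $V$ is uniform on $(0,\zeta)$, and otherwise $V=\infty$. With probability $p$, $K=\lfloor2m_0U/t\rfloor$ with $U$ uniform on $(0,1)$, and otherwise $K=0$. In particular, $K=0$ if $t=0$.

Under both hypotheses, $\min\{\tau_0,\tau_1\}$ is finite almost surely. Up to a null set, the following four events therefore partition the sample space, and $\tau$ is defined on each of them separately:
\begin{align*}
G&=\{\tau_0\le\tau_1\}\cap D_0^0:&\tau&=\tau_0,\\
A&=\{\tau_0\le\tau_1\}\cap D_0^1:&\tau&=\min\big\{\tau_1,\ \inf\{n\ge\tau_0:\Lambda_n\le V\}\big\},\\
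B&=\{\tau_1<\tau_0\}\cap D_1^0:&\tau&=\min\big\{\tau_0,\ \inf\{n\ge\tau_1:\Lambda_n\ge h\}\big\},\\
C&=\{\tau_1<\tau_0\}\cap D_1^1:&\tau&=\min\{\tau_0,\ \tau_1+K\}.
\end{align*}
The events are known at time $\min\{\tau_0,\tau_1\}\le\tau$, so $\tau$ is a stopping time. The decision is $\phi=\boldsymbol 1_{\{\Lambda_\tau\ge\zeta\}}$.

\paragraph{Run-lengths.}
The event $\tau_0\le n<\tau$ can occur only on $A$, where it implies $n<\tau_1$ and $V<\Lambda_n$. Since $P[V<x]\le qx/\zeta\le ax$, the bound \eqref{eq:time0} holds again.

The event $\tau_1\le n<\tau$ can occur only on $B$ or $C$. On $B$ it implies $n<\tau_0$ and $\Lambda_n<h$. Hence
\[
\int\tau\dint\mu_1\le m_1+hm_0+\frac{E[K]}{\gamma_1}.
\]
Here $h=\max\{2\zeta,2/a\}\le2+4/a$, so $hm_0\le2m_0+4m_1/r\le4m_1$. If $t>0$, then $E[K]\le pm_0/t\le bm_0=r\gamma_1m_1$. The test thus belongs to $\mathcal T$. In particular, it stops almost surely under both hypotheses.

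\paragraph{Errors.}
For $F\in\mathcal F_\tau$, let
\[
\Gamma(F)=\int_F\min\{\zeta,\Lambda_\tau\}\dint\mu_0=\int_F\min\{\zeta/\Lambda_\tau,1\}\dint\mu_1 .
\]
By the choice of $\phi$, $\zeta e_0+e_1=\Gamma(G)+\Gamma(A)+\Gamma(B)+\Gamma(C)$. First,
\begin{equation}\label{eq:G}
\Gamma(G)\le\mu_1(G).
\end{equation}

On $A\setminus D_1^1$, one has $\Lambda_\tau\le\max\{V,x\}$, where $x=\Lambda_{\tau_1}$ on $D_1^0$ and $x=0$ if $\tau_1=\infty$. For fixed $x\ge0$,
\[
E\big[\min\{\zeta,\max\{V,x\}\}\big]\le(1-q)\zeta+q\,\frac{\zeta+x}2 .
\]
This is trivial for $x>\zeta$. For $x\le\zeta$ it follows from $E[\max\{\zeta U,x\}]=(\zeta^2+x^2)/(2\zeta)$. Averaging over $V$ and using $A\cap D_1^0\in\mathcal F_{\tau_1}$ gives
\begin{equation}\label{eq:A}
\Gamma(A)\le\zeta\mu_0(A\cap D_1^1)+\Big(1-\frac q2\Big)\zeta\mu_0(A\setminus D_1^1)+\frac q2\,\mu_1(A\cap D_1^0).
\end{equation}

On $B\setminus D_0^0$, one has $\zeta/\Lambda_\tau\le\max\{q/2,x\}$, where now $x=\zeta/\Lambda_{\tau_0}$ on $D_0^1$ and $x=0$ if $\tau_0=\infty$. Also $\min\{1,\max\{q/2,x\}\}\le q/2+(1-q/2)x$. Integrating with respect to $\mu_1$ and using $B\cap D_0^1\in\mathcal F_{\tau_0}$ gives
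\begin{equation}\label{eq:B}
\Gamma(B)\le\mu_1(B\cap D_0^0)+\Big(1-\frac q2\Big)\zeta\mu_0(B\cap D_0^1)+\frac q2\,\mu_1(B\setminus D_0^0).
\end{equation}

Finally, let $C'=C\cap D_0^0\cap\{\tau=\tau_0\}\in\mathcal F_\tau$. Then $\Gamma(C)\le\mu_1(C')+\zeta\mu_0(C\setminus C')$, and
\[
C\setminus C'\subset(C\cap D_0^1)\cup\big((C\setminus D_0^1)\cap\{K<\tau_0\}\big).
\]
For integers $n\ge1$, $P[K<n]\le1-p+ptn/(2m_0)$. Moreover, $\mu_0(C\setminus D_0^1)\le\mu_0(D_1^1\setminus D_0^1)\le t$. The second set in the union therefore has $\mu_0$-measure at most $(1-p)t+pt/2$, and
\begin{equation}\label{eq:C}
\Gamma(C)\le\mu_1(C\cap D_0^0)+\zeta\mu_0(C\cap D_0^1)+\zeta t\Big(1-\frac p2\Big).
\end{equation}

Since $G,A,B,C$ are disjoint, the terms in \eqref{eq:G}--\eqref{eq:C} combine as follows:
\begin{align*}
\mu_1(G)+\mu_1(B\cap D_0^0)+\mu_1(C\cap D_0^0)&\le\mu_1(D_0^0)\le1,\\
\mu_0(A\cap D_1^1)+\mu_0(C\cap D_0^1)&\le\mu_0(D_0^1\cap D_1^1)=1-t,\\
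\mu_0(A\setminus D_1^1)+\mu_0(B\cap D_0^1)&\le\mu_0(D_0^1\setminus D_1^1)\le t,\\
\mu_1(A\cap D_1^0)+\mu_1(B\setminus D_0^0)&\le\mu_1(D_1^0)\le1 .
\end{align*}
With $y=\zeta t\le\zeta$, this yields
\[
\zeta e_0+e_1\le1+\zeta+\Delta,\qquad\Delta=y-\frac{q(y-1)}2-\frac{py}2 .
\]
For \eqref{eq:claim} it suffices to show $\Delta\le(\kappa-1)(1+y)$. If $y\le1$, or $q=1$, or $p=1$, then $\Delta\le(1+y)/2$, which is enough because $\kappa\ge3/2$. Otherwise $y>1$ and $pq=aby$. The inequality of arithmetic and geometric means and \eqref{eq:c} then give
\[
\frac{q(y-1)}2+\frac{py}2\ge\sqrt{ab}\;y\sqrt{y-1}\ge(2-\kappa)y-(\kappa-1),
\]
which is the required bound. This proves \eqref{eq:claim}.

\paragraph{Conclusion.}
Let $\mathcal S\subset[0,\infty)^2$ be the set of points that dominate the pair $(e_0,e_1)$ of some test in $\mathcal T$. It is convex, by randomization. Suppose that $(\kappa,\kappa)$ is not in its closure. Then some $\lambda\in\mathbb R^2$ satisfies $\kappa(\lambda_0+\lambda_1)<\inf_{x\in\mathcal S}(\lambda_0x_0+\lambda_1x_1)$, and $\lambda\ge0$ because $\mathcal S$ is closed upwards. The strict inequality survives a small increase of both entries of $\lambda$. This contradicts \eqref{eq:claim} for $\zeta=\lambda_0/\lambda_1$.

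Hence, for every $\eta\in(0,1/4)$, the class $\mathcal T$ contains a test of level $(\kappa+\eta)\gamma$. Theorem~\ref{th:deadline} provides a fixed test of level $\frac54\gamma$ whose two expected run-lengths are finite. Use the latter with probability $4\eta$ and the former otherwise. The mixture has level $\kappa\gamma$, since $(1-4\eta)(\kappa+\eta)+5\eta\le\kappa$. Letting $\eta\to0$, and then $n_i\to N_i(\gamma)$, gives $R(\gamma,\kappa)\le r+5$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lm:transfer}}\label{apd:transfer}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix $\beta\in(0,1)$ and an integer $J\ge1$. Choose an integer $M\ge2$ such that all $f_{i,k}$ vanish at $(M-1)/J$.

First, define an auxiliary chain. Its states are $\theta_0$, the pairs $(k,n)$ with $1\le n<M$, and two absorbing states $0$ and $1$. Under $\mathcal H_i$, it moves from $\theta_0$ to $(k,1)$ with probability $\beta\gamma_if_{i,k}(0)$. It moves from $(k,n)$ to $(k,n+1)$ with probability $f_{i,k}(n/J)/f_{i,k}((n-1)/J)$, where $0/0=0$. From these states, all remaining probability leads to state $i$. Thus $\Theta_M=i$ almost surely, and
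\begin{equation}\label{eq:survival}
P_i[\Theta_n=(k,n)]=\beta\gamma_i\,f_{i,k}\big((n-1)/J\big).
\end{equation}
In the auxiliary process, the $Y_n$ are independent standard Gaussian variables under both hypotheses.

A regular model is obtained by mixing each transition matrix with the uniform one, the latter with weight $\eta>0$, and giving $Y_n$ the mean $\eta$ under $\mathcal H_1$. Let $\omega$ be the total variation distance between the auxiliary and the regular law of $(X_1,\dots,X_M)$, maximized over the two hypotheses. Since $\omega\to0$ as $\eta\to0$, one can fix $\eta$ such that
\[
M\omega\le1\qquad\text{and}\qquad\omega\le(1-\beta)\gamma_{\min}.
\]

\paragraph{From plans to tests.}
Given a plan, assume without loss of generality that $u_k\le(M-1)/J$. Stop in state $(k,\lceil Ju_k\rceil+1)$ with decision $j_k$, stop in state $0$ or $1$ with the corresponding decision, and stop at time $M$ at the latest. For the auxiliary process, \eqref{eq:survival} and monotonicity give $\alpha_i\le\beta\gamma_ie_i$ and
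\[
E_i[\tau]=1+\beta\gamma_i\,E\sum_k\sum_{n=1}^{\lceil Ju_k\rceil}f_{i,k}\big((n-1)/J\big)\le2+\beta\gamma_iJv_i .
\]
Passing to the regular model adds at most $\omega$ to each error probability and at most $M\omega$ to each expected run-length. The two plans in the lemma therefore show that, in the regular model,
\[
N_i(\gamma)\le3+\beta\gamma_iJm_i .
\]

\paragraph{From tests to plans.}
Take any test of level $\kappa\gamma$ in the regular model with $E_i[\tau]\le\rho N_i(\gamma)$ for both $i$, and apply it to the auxiliary process. There, the $Y_n$ and the randomization are independent of the chain and have the same law under both hypotheses. Condition on them. If the test stops on the path $(k,1),\dots,(k,M-1)$, say in state $(k,n)$, let $u_k=(n-1)/J$ and let $j_k$ be its decision. Otherwise let $u_k=(M-1)/J$ and $j_k=0$. This defines a random plan.

By \eqref{eq:survival}, for the auxiliary process,
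\[
\beta\gamma_ie_i\le P_i[\tau<M,\ \phi=1-i],\qquad\beta\gamma_iJv_i\le E_i[\min\{\tau,M\}].
\]
The second inequality holds because a left Riemann sum of a nonincreasing function is at least its integral. Returning to the regular model gives
\[
e_i\le\frac{\kappa+1-\beta}\beta,\qquad v_i\le\rho\Big(m_i+\frac3{\beta\gamma_iJ}\Big)+\frac1{\beta\gamma_iJ}.
\]
Insert these bounds in \eqref{eq:dual} and solve for $\rho$. The result is a lower bound on $R(\gamma,\kappa)$ in the regular model. Letting $J\to\infty$ and then $\beta\to1$ proves the lemma. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:ergodic}}\label{apd:ergodic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{The model.}
The state space consists of a central state $*$ and finite groups of states indexed by $j\ge4$. In this appendix, $g_j=2^{-j^2}$ and $Q_j=2^{j^2-j}$. Each state $k$ of group $j$ is described by a triple $(F_{0,k},F_{1,k},L_k)$:
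\begin{align*}
j\text{ even, three states:}&\quad(1,Q_j,1),\quad(Q_j,1,1),\quad(1,1,Q_j);\\
j\text{ odd, two states:}&\quad(1,Q_j,1),\quad(1,j,\sqrt{Q_j}).
\end{align*}
Put $\pi_i(k)=g_jF_{i,k}$ and $\ell_k=J_jL_k$. The scales $J_j$ are defined recursively by
\[
g_jJ_j=32j^2+\max\{\ell_k:k\text{ belongs to a group below }j\},
\]
where the empty maximum is zero. Group $j$ has mass at most $2^{1-j}$, so $\pi_i(*):=1-\sum_k\pi_i(k)\ge3/4$.

Under $\mathcal H_i$, the chain moves from $k$ to $*$ with probability $1/\ell_k$, moves from $*$ to $k$ with probability $\pi_i(k)/(\ell_k\pi_i(*))$, and otherwise stays where it is. It is irreducible, aperiodic and in detailed balance with $\pi_i$. Let $\Theta_1$ have law $\pi_i$. The mean of $Y_n$ is $0$ under $\mathcal H_0$ and $s(\Theta_n)$ under $\mathcal H_1$, where $s(*)=1$ and $s(k)=1/(j\sqrt{\ell_k})$ in group $j$. This gives property 1.

For $n\ge2$, the increments of $\log z_n$ are stationary and ergodic. They are also integrable. Indeed, $s$ is bounded, and transitions out of $k\ne*$ have the same probabilities under both hypotheses. Transitions from $*$ into group $j$ have stationary probability at most $2^{1-j}$ and a log-likelihood ratio of modulus at most $j^2+1$. Up to sign, the mean increment is a conditional Kullback--Leibler divergence, to which the Gaussian observations in state $*$ contribute at least $3/8$. The ergodic theorem gives property 2.

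\paragraph{Upper bounds on $N_i$.}
Fix $j$. To \emph{finish} means to wait until $16j^2$ observations have been made in state $*$, and to decide $1$ if and only if the mean of the corresponding $Y_n$ exceeds $1/2$. Given $\Theta_1$, this errs with probability at most $e^{-2j^2}$. The mean return time to $*$ is $1/\pi_i(*)\le2$. Finishing therefore takes at most $\ell_k+32j^2$ observations on average if $\Theta_1=k$, and at most $32j^2$ if $\Theta_1=*$.

Define two tests $\delta_0,\delta_1$ according to the value of $\Theta_1$.
\begin{itemize}
\item In state $*$ and in the groups below $j$, both tests finish.
\item In a state $k$ of a group above $j$, both stop and decide for a hypothesis $i$ that maximizes $F_{i,k}$.
\item In an even group $j$, $\delta_0$ finishes in the first state, decides $0$ in the second and decides $1$ in the third. The test $\delta_1$ decides $1$ in the first state, finishes in the second and decides $0$ in the third.
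\item In an odd group $j$, $\delta_0$ finishes in the first state and decides $1$ in the second. The test $\delta_1$ decides $1$ in the first state and finishes in the second.
\end{itemize}
All four error probabilities are at most $g_j+3\sum_{l>j}g_l+e^{-2j^2}$. For large $j$, both tests thus have level $\gamma^{(j)}=(1+1/j)(g_j,g_j)$. By the choice of $J_j$,
\begin{equation}\label{eq:Nerg}
N_i(\gamma^{(j)})\le g_jJ_j(1+m_i)\le2g_jJ_jm_i ,
\end{equation}
where $(m_0,m_1)=(1,1)$ for even $j$ and $(m_0,m_1)=(1,j\sqrt{Q_j})$ for odd $j$. In particular, $N_i(\gamma)$ is finite for every $\gamma$.

\paragraph{Lower bounds for an arbitrary test.}
Condition on $\Theta_1=k$, with $k$ in group $j$, and let $\nu$ be the length of the initial stay in $k$. Under both hypotheses, $\nu$ is geometric with mean $\ell_k$. The Kullback--Leibler divergence between the two laws of $(\nu,Y_1,\dots,Y_\nu)$ is $\ell_ks(k)^2/2=1/(2j^2)$. By Pinsker's inequality, their total variation distance is at most $1/(2j)$.

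Together with the randomization, this vector determines which of the three events
\[
\{\tau\le\nu,\ \phi=1\},\qquad\{\tau\le\nu,\ \phi=0\},\qquad\{\tau>\nu\}
\]
occurs. Their conditional probabilities therefore sum to at least $1-1/(2j)$, whichever hypothesis is used to evaluate each of them. Moreover, since $\{\nu\ge n,\ \tau>n\}\in\mathcal F_n$,
\[
P_i[\tau>\nu\mid\Theta_1=k]=\frac1{\ell_k}\sum_{n\ge1}P_i[\nu\ge n,\ \tau>n\mid\Theta_1=k]\le\frac{E_i[\tau\mid\Theta_1=k]}{\ell_k}.
\]
Summing over the states of group $j$ shows that, for positive weights $\lambda$ and $w$,
\[
\sum_i\Big(\frac{\lambda_i\alpha_i}{g_j}+\frac{w_iE_i[\tau]}{g_jJ_j}\Big)\ge\Big(1-\frac1{2j}\Big)\sum_k\min\Big\{\lambda_0F_{0,k},\ \lambda_1F_{1,k},\ \max_iw_iF_{i,k}L_k\Big\}.
\]
For even $j$, take $\lambda=(1,1)$ and $w=(1/Q_j,1/Q_j)$. The sum on the right is then $3$. For odd $j$, take $\lambda=(j,1)$ and $w=(j/\sqrt{Q_j},\,j/Q_j)$. The sum is then $2j$. Together with \eqref{eq:Nerg}, this gives, as $j\to\infty$,
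\[
R(\gamma^{(j)},\kappa)\ge
\begin{cases}
(3-2\kappa-o(1))\,Q_j/4,&j\text{ even},\\
(2-\kappa-o(1))\,\sqrt{Q_j}/(2j),&j\text{ odd}.
\end{cases}
\]
Since $\log Q_j\sim\log(1/g_j)$, the upper limit in property 3 is at least the stated value. By Theorems~\ref{th:deadline} and~\ref{th:parallel}, it is at most that value. \qed

\begin{thebibliography}{99}

\bibitem[Fau\ss{} and Zoubir(2015)]{FZ}
Fau\ss{}, M. and Zoubir, A. M. (2015). A Linear Programming Approach to Sequential Hypothesis Testing, \emph{Sequential Analysis} 34: 235--263. arXiv:1501.05870.

\bibitem[Fau\ss{} et al.(2020)]{FZP}
Fau\ss{}, M., Zoubir, A. M., and Poor, H. V. (2020). Minimax Optimal Sequential Hypothesis Tests for Markov Processes, \emph{Annals of Statistics} 48: 2599--2621. arXiv:1811.04286.

\bibitem[Fuh(2003)]{Fuh}
Fuh, C.-D. (2003). SPRT and CUSUM in Hidden Markov Models, \emph{Annals of Statistics} 31: 942--977.

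\bibitem[Irle(1984)]{Irle}
Irle, A. (1984). Extended Optimality of Sequential Probability Ratio Tests, \emph{Annals of Statistics} 12: 380--386.

\bibitem[Lai(1981)]{Lai}
Lai, T. L. (1981). Asymptotic Optimality of Invariant Sequential Probability Ratio Tests, \emph{Annals of Statistics} 9: 318--333.

\bibitem[Novikov(2009)]{Nov}
Novikov, A. (2009). Optimal Sequential Tests for Two Simple Hypotheses, \emph{Sequential Analysis} 28: 188--217.

\bibitem[Ramdas and Manole(2023)]{RM}
Ramdas, A. and Manole, T. (2023). Randomized and Exchangeable Improvements of Markov's, Chebyshev's and Chernoff's Inequalities, arXiv:2304.02611.

\bibitem[Schmitz and S\"uselbeck(1983)]{SS}
Schmitz, N. and S\"uselbeck, B. (1983). Sequential Probability Ratio Tests for Homogeneous Markov Chains, in \emph{Mathematical Learning Models---Theory and Algorithms}, Lecture Notes in Statistics 20, New York: Springer.

\bibitem[Sethi et al.(2026)]{Sethi}
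Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. (2026). Asymptotically Optimal Sequential Testing with Markovian Data, arXiv:2602.17587.

\bibitem[Stein and Wein(1997)]{SW}
Stein, C. and Wein, J. (1997). On the Existence of Schedules That Are Near-Optimal for Both Makespan and Total Weighted Completion Time, \emph{Operations Research Letters} 21: 115--122.

\bibitem[Tartakovsky(2024)]{Tar}
Tartakovsky, A. G. (2024). Nearly Optimum Properties of Certain Multi-Decision Sequential Rules for General Non-i.i.d.\ Stochastic Models, arXiv:2405.00928.

\bibitem[Wald and Wolfowitz(1948)]{WW}
Wald, A. and Wolfowitz, J. (1948). Optimum Character of the Sequential Probability Ratio Test, \emph{Annals of Mathematical Statistics} 19: 326--339.

\end{thebibliography}

\end{document}
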